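# A Short Proof of the Lower Bounds on the Primal-Dual Projection in Semi-Definite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang's potential reduction algorithm for semi-definite programming rests on two lower bounds for the projected gradient $p$ of the primal-dual potential function at an interior feasible pair: $\|p\|\ge 1/4$ when $\rho=n+\sqrt n$, and $\|p\|\ge1$ when $\rho\ge 2n+\sqrt{2n}$. We obtain both from one orthogonality relation. Together with the triangle inequality, this relation gives $\|p\|\ge\min\{1,\sqrt\rho-\sqrt n\}$ at every interior feasible pair. Thus $1/4$ can be replaced by $\sqrt2-1$, and $\|p\|\ge 1$ already holds for $\rho\ge(\sqrt n+1)^2$. The iteration bounds follow, with the usual additive term for the centrality of the starting pair.

*Key words:* Semi-definite programming, Potential reduction, Projected gradient, Complexity.

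## 1. Introduction

Let $\mathcal M^n$ be the space of real symmetric $n\times n$ matrices. For square matrices, symmetric or not, write $A\bullet B=\operatorname{tr}A^TB$ and $\|A\|=\sqrt{A\bullet A}$. Given $C,A_1,\dots,A_m\in\mathcal M^n$ and $b\in R^m$, we study the problem

$$\text{(PSP)}\qquad \min\ C\bullet X\quad\text{s.t.}\quad A_i\bullet X=b_i\ \ (i=1,\dots,m),\quad X\succeq0,$$

and its dual

$$\text{(PSD)}\qquad \max\ b^Ty\quad\text{s.t.}\quad S=C-\sum_{i=1}^m y_iA_i,\quad S\succeq0.$$

We call $(X,S)$ an *interior feasible pair* if $X$ is feasible for (PSP), $S$ is feasible for (PSD) with some $y$, and both are positive definite. The duality gap of such a pair is $X\bullet S$. For a parameter $\rho>n$, its Tanabe–Todd–Ye potential is

$$\phi(X,S)=\rho\log X\bullet S-\log\det XS. \tag{1}$$

Methods that reduce $\phi$ with separate primal and dual scalings were studied for linear programming by Gonzaga and Todd [1] and by Huang and Kortanek [3], and for matrix inequalities by Vandenberghe and Boyd [10] and Huang [2]. The main task is to bound the scaled projected gradient $p$ of $\phi$ away from zero. Huang proves that $\|p\|\ge1/4$ for $\rho=n+\sqrt n$ [2, Theorem 3.2] by estimating the distance to a point of the central path. He proves that $\|p\|\ge1$ for $\rho\ge2n+\sqrt{2n}$ [2, Theorem 4.2] by a different argument, which uses an optimal pair.

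Standard theory offers two other routes to the first bound. One combines estimates for self-concordant functions with the value of the barrier on the central path (cf. [5], [6]). The other passes to the scaling of Nesterov and Todd [7], compares the local norms of the two scalings, and applies the smallest-eigenvalue inequality of Kojima, Mizuno and Yoshise [4] (see the survey [9]). The latter route gives the constant $\sqrt3/2$, which is larger than ours.

The proof given here needs no central path, optimal pair, self-concordance theory or separate treatment of the smallest eigenvalue. It shows directly that

$$\|p\|\ge\min\{1,\ \sqrt\rho-\sqrt n\}, \tag{2}$$

and it yields both of Huang's theorems. We start from the primal and dual estimates $X',S'$ familiar from the methods of Ye [11] and of Nesterov and Nemirovskii [6]; both estimates are displayed in [8, Section 3]. These estimates and the relation $(X-X')\bullet(S-S')=0$ are standard. The step we have not seen elsewhere is to write the four terms of this relation as squared norms of matrices whose cross products also agree. After that, (2) follows from the triangle inequality.

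Section 2 defines $p$ and recalls the standard estimate for one step, which is needed only for the iteration counts. Section 3 proves (2) and the first bound, and Section 4 proves the second.

## 2. The Projection and the Step

Put $L=\{Z\in\mathcal M^n: A_i\bullet Z=0,\ i=1,\dots,m\}$, so that $L^\perp$ is the span of the $A_i$. Fix an interior feasible pair $(X,S)$ and let $\mu=\rho/(X\bullet S)$. The gradients of (1) are $\mu S-X^{-1}$ and $\mu X-S^{-1}$. Scaling and projecting them gives

$$\begin{aligned}
p_X&=\text{the orthogonal projection of }\ \mu X^{1/2}SX^{1/2}-I\ \text{ onto }\ X^{-1/2}LX^{-1/2},\\
p_S&=\text{the orthogonal projection of }\ \mu S^{1/2}XS^{1/2}-I\ \text{ onto }\ S^{-1/2}L^\perp S^{-1/2}.
\end{aligned} \tag{3}$$

The *primal-dual projection* is the block diagonal matrix $p=p(X,S)=\operatorname{diag}(p_X,p_S)$ of order $2n$. This is the matrix (9) of [2]. (Some exponents are misprinted where the scaling is introduced there. We use those required by its subproblem (HPSD), which are also the ones in the proof of its Lemma 4.1.)

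Since $(RZR)\bullet(R^{-1}Z'R^{-1})=Z\bullet Z'$ for $R\succ0$, the orthogonal complements in $\mathcal M^n$ of the two subspaces in (3) are, respectively,

$$X^{1/2}L^\perp X^{1/2}\qquad\text{and}\qquad S^{1/2}LS^{1/2}. \tag{4}$$

If $p\ne0$ and $0<\beta<1$, set $D=\operatorname{diag}(D_X,D_S)=-\beta p/\|p\|$ and take the step

$$X^+=X^{1/2}(I+D_X)X^{1/2},\qquad S^+=S^{1/2}(I+D_S)S^{1/2}. \tag{5}$$

**Lemma 2.1.** *The pair $(X^+,S^+)$ is interior feasible, and*

$$\phi(X^+,S^+)-\phi(X,S)\le-\beta\|p\|-\beta-\log(1-\beta)\le-\beta\|p\|+\frac{\beta^2}{2(1-\beta)}.$$

*Proof.* We have $X^+-X\in L$, $S^+-S\in L^\perp$ and $\|D\|=\beta<1$, so the new pair is interior feasible. The two increments are orthogonal, and $D_X,D_S$ lie in the subspaces in (3). Hence

$$\mu(X^+\bullet S^+-X\bullet S)=\mu X^{1/2}SX^{1/2}\bullet D_X+\mu S^{1/2}XS^{1/2}\bullet D_S=-\beta\|p\|+\operatorname{tr}D.$$

By $\log t\le t-1$, the change in $\phi$ is at most $-\beta\|p\|+\operatorname{tr}D-\log\det(I+D)$. The eigenvalues $d_j$ of $D$ satisfy $\sum_j|d_j|^k\le\beta^k$ for $k\ge2$, so

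$$\operatorname{tr}D-\log\det(I+D)\le\sum_{k\ge2}\frac{\beta^k}{k}=-\beta-\log(1-\beta)\le\frac{\beta^2}{2(1-\beta)}.\qquad\square$$

## 3. The Lower Bound for $\rho\ge n+\sqrt n$

The following lemma contains the whole argument. Its proof uses only (3) and (4).

**Lemma 3.1.** *Let $(X,S)$ be an interior feasible pair. If $\|p\|<1$, then $\sqrt\rho\le\sqrt n+\|p\|$.*

*Proof.* Multiplying $C$, $y$ and $S$ by a positive number does not change $p$, so we may assume that $X\bullet S=\rho$, that is, $\mu=1$. The parts removed by the projections (3) lie in the subspaces (4). Hence there are $S'\in S+L^\perp$ and $X'\in X+L$ with

$$I+p_X=X^{1/2}S'X^{1/2},\qquad I+p_S=S^{1/2}X'S^{1/2}. \tag{6}$$

Both $X'$ and $S'$ are positive definite because $\|p\|<1$. Expanding $(X-X')\bullet(S-S')=0$ gives

$$X\bullet S+X'\bullet S'=X\bullet S'+X'\bullet S. \tag{7}$$

Define positive definite matrices $K,G,H$ by

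$$K^2=X^{-1/2}X'X^{-1/2},\qquad G^2=X^{1/2}S'X^{1/2},\qquad H^2=KX^{1/2}SX^{1/2}K,$$

and put $U=K^{-1}H$ and $V=KG$. Taking traces, we find

$$\|U\|^2=X\bullet S,\qquad\|V\|^2=X'\bullet S',\qquad\|G\|^2=X\bullet S',\qquad\|H\|^2=X'\bullet S.$$

Thus (7) says that $\|U\|^2+\|V\|^2=\|G\|^2+\|H\|^2$. Also $U\bullet V=\operatorname{tr}(HK^{-1}KG)=G\bullet H$. Therefore

$$\|U+V\|=\|G+H\|,\qquad\|U-V\|=\|G-H\|.$$

Now $G^2=I+p_X$, while $H^2$ is similar to $K^2X^{1/2}SX^{1/2}=X^{-1/2}(X'S)X^{1/2}$ and hence to $I+p_S$. Since $|\sqrt{1+t}-1|\le|t|$ for $t\ge-1$, the matrices $E=G-I$ and $F=H-I$ satisfy $\|E\|^2+\|F\|^2\le\|p\|^2$. The triangle inequality and the parallelogram law give

$$\begin{aligned}
2\sqrt\rho=2\|U\|&\le\|U+V\|+\|U-V\|=\|2I+E+F\|+\|E-F\|\\
&\le2\sqrt n+\|E+F\|+\|E-F\|\\
&\le2\sqrt n+2\sqrt{\|E\|^2+\|F\|^2}\ \le\ 2\sqrt n+2\|p\|.\qquad\square
\end{aligned}$$

This proves (2). Huang's first bound is an immediate consequence.

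**Theorem 3.2.** *If $\rho\ge n+\sqrt n$, then every interior feasible pair satisfies*

$$\|p(X,S)\|\ge\sqrt2-1>\frac14.$$

*Proof.* Apply (2), noting that

$$\sqrt{n+\sqrt n}-\sqrt n=\frac1{1+\sqrt{1+1/\sqrt n}}\ge\frac1{1+\sqrt2}=\sqrt2-1.\qquad\square$$

In particular, the step (5) is always defined for such $\rho$. The algorithm of [2] repeats it with $\beta=1/2$.

**Algorithm.** Take an interior feasible pair $(X^0,S^0)$ and $0<\epsilon\le X^0\bullet S^0$. As long as $X^k\bullet S^k\ge\epsilon$, obtain $(X^{k+1},S^{k+1})$ from $(X^k,S^k)$ by (5) with $\beta=1/2$.

To count the iterations, let

$$\psi(X,S)=n\log(X\bullet S/n)-\log\det XS,\qquad\psi^0=\psi(X^0,S^0).$$

The arithmetic-geometric mean inequality for the eigenvalues of $XS$ gives $\psi\ge0$, with equality when $XS$ is a multiple of $I$.

**Corollary 3.3.** *If $\rho\ge n+\sqrt n$, each iteration lowers $\phi$ by at least $\delta=0.01$, and the number of iterations is at most*

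$$1+\frac1\delta\left[(\rho-n)\log\frac{X^0\bullet S^0}{\epsilon}+\psi^0\right]. \tag{8}$$

*Proof.* By Lemma 2.1 and Theorem 3.2, the decrease is at least

$$\frac{\sqrt2-1}2+\frac12-\log2=\frac1{\sqrt2}-\log2>0.01.$$

We have $\phi=(\rho-n)\log X\bullet S+\psi+n\log n$ and $\psi\ge0$. So if $X^k\bullet S^k\ge\epsilon$, then

$$(\rho-n)\log\epsilon\le(\rho-n)\log X^0\bullet S^0+\psi^0-k\delta,$$

which gives (8). $\square$

For $\rho=n+\sqrt n$ this is the bound $O(\sqrt n\log(X^0\bullet S^0/\epsilon))$ of [2], with the term $\psi^0$ made explicit. As usual for potential reduction methods, that term can be dropped when it is of no larger order than the first one. The improved constant is useful here: with $\beta=1/2$, the bound $\|p\|\ge1/4$ alone would not give a decrease in Lemma 2.1.

## 4. The Lower Bound for Larger $\rho$

The second bound needs no further construction.

**Theorem 4.1.** *If $\rho\ge2n+\sqrt{2n}$, or if $\rho\ge(\sqrt n+1)^2$, then every interior feasible pair satisfies*

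$$\|p(X,S)\|\ge1.$$

*Proof.* Suppose that $\|p\|<1$. Lemma 3.1 gives $\rho<(\sqrt n+1)^2$. In the normalization of its proof, (6), (7) and $X'\bullet S'>0$ also give

$$\rho<X\bullet S'+X'\bullet S=2n+\operatorname{tr}p\le2n+\sqrt{2n}\,\|p\|<2n+\sqrt{2n}.$$

So neither hypothesis holds. $\square$

The first hypothesis is that of [2, Theorem 4.2]. The second is weaker for every $n\ge2$.

**Corollary 4.2.** *Under either hypothesis of Theorem 4.1, the step (5) with $0<\beta<1$ satisfies*

$$\phi(X^+,S^+)-\phi(X,S)\le-\beta+\frac{\beta^2}{2(1-\beta)},$$

*and the bound (8) for the algorithm holds with $\delta=0.3$.*

*Proof.* Insert $\|p\|\ge1$ in Lemma 2.1. For $\beta=1/2$ the decrease is at least $1-\log2>0.3$, and the iterations are counted as in Corollary 3.3. $\square$

Taking $\rho=2n+\sqrt{2n}$ recovers the $O(n\log(X^0\bullet S^0/\epsilon))$ bound of [2], again up to the term $\psi^0$. Taking $\rho=(\sqrt n+1)^2$ gives the same guaranteed decrease per step with $\rho-n=2\sqrt n+1$.

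## 5. Conclusions

Both lower bounds on the primal-dual projection follow from the orthogonality relation (7). Taking traces in it gives the bound for $\rho\ge2n+\sqrt{2n}$. Writing its terms as squared norms gives $\|p\|\ge\min\{1,\sqrt\rho-\sqrt n\}$, and with it the bound for $\rho=n+\sqrt n$. The same inequality shows that $\|p\|\ge1$ holds with $\rho-n$ of order $\sqrt n$, so the larger decrease per step is available without raising the iteration bound from order $\sqrt n$ to order $n$.
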